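# A Short Proof of the Asymptotic Normality of Stabilized Direct Learning

Claude

*Autonomous unpublished manuscript*

**Summary.** Stabilized Direct Learning (SD-Learning) estimates an individualized treatment rule by least squares, weighting each patient by the inverse of an estimated residual variance. Shah, Fu, and Kosorok (2021) showed that the estimator is asymptotically normal, with the same variance as if the optimal weights were known. The usual proof of such a result rests on the sample path theory of Gaussian limits of empirical processes. We give a proof that needs none of this theory. For a fixed sample, the score is continuous in the weight function, and one interchange of limits then shows that estimating the weights has no first-order effect. The proof uses only the definition of a Donsker class, bounded convergence, and the classical finite-dimensional limit theorems. It covers binary and multi-arm treatments and adds no assumptions.

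**Key words:** D-Learning; Donsker class; Heteroscedasticity; Individualized treatment rule; Weighted least squares.

## 1. Introduction

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates, and estimating a good rule is a central task of precision medicine. Direct Learning (D-Learning) turns this task into a regression for the treatment-covariate interaction (Tian et al., 2014; Qi and Liu, 2018), and Angle-based D-Learning does the same for several treatments (Qi et al., 2020). SD-Learning, due to Shah, Fu, and Kosorok (2021), hereafter SFK, refits these regressions with estimated inverse-variance weights. Their main theorem gives asymptotic normality with the optimal variance, provided that the variance estimate is uniformly consistent and the estimated score lies in a Donsker class with high probability. The variance may be estimated from the same sample, at any rate.

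Earlier proofs that estimated weights are asymptotically harmless are of two kinds. The first exploits the form of the variance estimator, which may be a kernel smoother (Carroll, 1982), a nearest neighbor average (Robinson, 1987), or a parametric fit (Romano and Wolf, 2017). These arguments do not cover the unspecified estimator that SFK allow.

The second kind uses stochastic equicontinuity (Andrews, 1994; van der Vaart and Wellner, 2007; Portier, 2015). The proof of SFK, which invokes a lemma from Kosorok (2008), belongs here. The shortest version we know applies Lemma 19.24 of van der Vaart (1998), which allows an estimated function inside the empirical process to be replaced by its limit. Written out, that route has four steps:

1. The estimated score converges in $L_2$.
2. A tight weak limit in a space of bounded functions has uniformly continuous paths for some totally bounded semimetric.
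3. For a Gaussian limit, the $L_2$ semimetric can serve this purpose.
4. The continuous mapping theorem applies to the empirical process and the estimated score jointly.

Most of the work lies in steps 2 and 3 (van der Vaart, 1998, Theorem 18.14 and Lemma 18.15).

This article replaces all four steps by one elementary inequality and one interchange of limits. The idea is that the limit process inherits the continuity we need from the finite-sample processes, just as a uniform limit of continuous functions is continuous. Testing weak convergence against a modulus of continuity is classical (see Billingsley, 1999, Section 7), and the least squares algebra below is standard and appears in SFK. Our contribution is the observation that, under uniform consistency, this device alone finishes the proof. Neither tightness nor Gaussianity of the limit process is used.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendices A and B contain the complete proofs.

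## 2. Stabilized Direct Learning (SD-Learning)

The data are $n$ independent copies of $(X,A,R)$. Here $X\in\mathbb R^p$ is a covariate vector containing an intercept, $A$ is the treatment, and $R$ is the outcome. Every treatment has positive propensity $\pi(a,x)=\Pr(A=a\mid X=x)$. Put $W=(A,X)$. We write $\mathbb P_n$ for the sample average, $\mathbb G_ng=\sqrt n(\mathbb P_ng-Eg)$ for the empirical process, and $a\wedge b=\min(a,b)$. A *weight* $h$ is a measurable real function of $W$.

### 2.1 D-Learning Background

For treatments $A\in\{-1,1\}$, D-Learning regresses $Y=2RA$ on $Z=X$ and treats according to the sign of the fit. The working model of SFK (Section 2.2) is

$$
Y=Z^\top\beta_0+\epsilon,\qquad E(\epsilon\mid W)=0,\qquad E(\epsilon^2\mid W)=\sigma_0^2(W). \tag{1}
$$

We let $Z$ be any finite-dimensional measurable function of $W$, so that the multi-arm problem will be a special case.

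### 2.2 SD-Learning

Given an estimated variance function $\hat\sigma_n^2$, set $\hat h_n=1/\hat\sigma_n^2$ and $h_0=1/\sigma_0^2$. The SD-Learning estimator is

$$
\hat\beta_n^S=\underset{\beta}{\operatorname{argmin}}\ \mathbb P_n\{\hat h_n\,(Y-Z^\top\beta)^2\}. \tag{2}
$$

We put $\hat h_n=0$ wherever $\hat\sigma_n^2=0$, and define $\hat\beta_n^S$ arbitrarily when (2) has no unique solution.

**Assumption 1.** $E\|Z\|^2<\infty$, and $E(ZZ^\top)$ is nonsingular.

**Assumption 2.** There are constants $0<c_1\le c_2<\infty$ with $c_1\le\sigma_0^2(W)\le c_2$ almost surely.

Under these assumptions $E\|Z\epsilon\|^2<\infty$, and $U_0=E(h_0ZZ^\top)$ is finite and positive definite. Conditioning on $W$ gives

$$
E(hZ\epsilon)=0\ \text{ for every bounded weight } h,\qquad \operatorname{var}(h_0Z\epsilon)=U_0. \tag{3}
$$

The choice of $h_0$ is justified by the Gauss–Markov inequality of Aitken (1935).

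**Proposition 1.** *Under Assumptions 1 and 2, let $h$ be a weight such that $E(h^2\|Z\|^2)<\infty$ and $M_h=E(hZZ^\top)$ is nonsingular. Then its sandwich variance satisfies*

$$
M_h^{-1}E(h^2\sigma_0^2ZZ^\top)M_h^{-1}\succeq U_0^{-1}
$$

*in the positive semidefinite order, with equality for $h=h_0$.*

SFK write the weight as $h=1/(w\pi)$, so the optimum is their $w=\sigma_0^2/\pi$. The propensity cancels, and (2) is the same for randomized and observational data.

### 2.3 Extension to Multiple Treatments

For $A\in\{1,\dots,K\}$, code the treatments by the unit vectors $u_1,\dots,u_K$ at the vertices of a centered regular simplex in $\mathbb R^{K-1}$. The working model is

$$
\frac{K}{K-1}R=u_A^\top B_0^\top X+\epsilon,
$$

with the same conditions on $\epsilon$ as in (1). Put $X_*=X\otimes u_A$ and $B_*=\operatorname{Vec}(B_0^\top)$, so that $u_A^\top B_0^\top X=X_*^\top B_*$. The model is then (1) with

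$$
Y=\frac{K}{K-1}R,\qquad Z=X_*,\qquad \beta_0=B_*, \tag{4}
$$

and the multi-arm estimator $\hat B_*^S$ is (2). Because $X$ contains an intercept, conditioning on $X_*$ is equivalent to conditioning on $W$.

## 3. Theoretical Results

The dimension is fixed throughout. The norm $\|\cdot\|_\infty$ is the supremum over the values of $W$, after discarding the null set on which Assumption 2 fails. Where measurability is in doubt, we use outer probability $\Pr^*$ and outer expectation $E^*$.

Let $\ell^\infty(\mathcal G)$ be the space of bounded real functions on a class $\mathcal G$, with the supremum norm. By definition (van der Vaart and Wellner, 1996, Section 2.1), $\mathcal G$ is *Donsker* if $\mathbb G_n$ takes values in $\ell^\infty(\mathcal G)$ and there is a tight Borel random element $\mathbb G$ of that space such that

$$
E^*\phi(\mathbb G_n)\to E\phi(\mathbb G)\quad\text{for every bounded continuous }\phi:\ell^\infty(\mathcal G)\to\mathbb R. \tag{5}
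$$

A vector-valued class is Donsker if each coordinate class is. The remaining two assumptions of SFK are as follows.

**Assumption 3.** $\|\hat\sigma_n^2-\sigma_0^2\|_\infty\overset{P}{\to}0$.

**Assumption 4.** For each $\gamma>0$ there is a Donsker class $\mathcal G$ such that $\Pr^*(\hat h_nZ\epsilon\notin\mathcal G)<\gamma$ for all large $n$.

SFK also require bounded covariates and, for observational data, a uniformly consistent propensity estimate. We need neither.

Lemma 1 is the central step. Theorems 1–3 correspond to the theorems of SFK with the same numbers.

**Lemma 1.** *Under Assumptions 1–4, $\sqrt n\,\mathbb P_n\{(\hat h_n-h_0)Z\epsilon\}\overset{P}{\to}0$.*

**Theorem 1.** *In model (1), Assumptions 1–3 imply $\hat\beta_n^S\overset{P}{\to}\beta_0$.*

**Theorem 2.** *In model (1), Assumptions 1–4 imply*

$$
\sqrt n(\hat\beta_n^S-\beta_0)\overset{d}{\to}N(0,U_0^{-1}),\qquad U_0=E\left\{\frac{ZZ^\top}{\sigma_0^2(A,X)}\right\}.
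$$

**Theorem 3.** *In the multi-arm model (4), Assumptions 1–3 imply $\hat B_*^S\overset{P}{\to}B_*$. If Assumption 4 also holds, then*

$$
\sqrt n(\hat B_*^S-B_*)\overset{d}{\to}N(0,U_0^{-1}),\qquad U_0=E\left\{\frac{X_*X_*^\top}{\sigma_0^2(A,X)}\right\}.
$$

By Proposition 1, SD-Learning therefore attains the smallest sandwich variance available to weighted least squares, in both treatment settings.

Theorem 3 uses Assumption 4 with $Z=X_*$, as the proof in SFK does. Their statement can also be read as imposing that assumption on $\hat h_nX\epsilon$. The remark at the end of Appendix B covers this reading as well.

## 4. Discussion

The saving comes from using Assumption 3 in full. The standard argument weakens uniform consistency to $L_2$ consistency. The map $h\mapsto\mathbb G_n(hZ\epsilon)$ is generally discontinuous in $L_2$, so continuity must then be recovered from the Gaussian structure of the limit. In the supremum norm, the map is already continuous for every $n$. The standard argument remains the appropriate tool when only $L_2$ consistency is available.

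As in the original theorems, Assumptions 3 and 4 are hypotheses. Lemma 1 of SFK, which concerns whether particular learners satisfy them, is neither used nor reproved here.

Finally, Theorem 2 of SFK displays only the condition $E(Y\mid X)=X^\top\beta_0$, but it relies on their standing assumption $E(\epsilon\mid A,X)=0$. That assumption cannot be dropped. Take $X=1$, let $A=\pm1$ with equal probability, and let $R\sim N(1,1)$ be independent of $A$. With $\hat\sigma_n^2=\sigma_0^2=\operatorname{var}(\epsilon\mid A,X)=4$, the estimator is $\mathbb P_n(2RA)$. Its limiting variance is $8$, whereas $U_0^{-1}=4$. The displayed condition does suffice if the variance is defined and estimated as a function of $X$ alone, since our binary proofs hold unchanged with $W=X$.

## Appendix A

**Proof of Proposition 1.** Let $\psi=M_h^{-1}hZ\epsilon$ and $\psi_0=U_0^{-1}h_0Z\epsilon$. The sandwich variance is $E(\psi\psi^\top)$. Since $h_0\sigma_0^2=1$, conditioning on $W$ gives $E(\psi\psi_0^\top)=E(\psi_0\psi_0^\top)=U_0^{-1}$. Hence

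$$
E(\psi\psi^\top)-U_0^{-1}=E\{(\psi-\psi_0)(\psi-\psi_0)^\top\}\succeq0.\qquad\blacksquare
$$

## Appendix B

Whenever $\|\hat\sigma_n^2-\sigma_0^2\|_\infty\le c_1/2$, we have $\|\hat h_n-h_0\|_\infty\le2c_1^{-2}\|\hat\sigma_n^2-\sigma_0^2\|_\infty$. Assumptions 2 and 3 therefore give

$$
\|\hat h_n-h_0\|_\infty\overset{P}{\to}0. \tag{6}
$$

**Proof of Lemma 1.** Fix a coordinate $\xi$ of $Z\epsilon$ and a number $\gamma\in(0,1)$. Let $\mathcal G$ be the corresponding coordinate class from Assumption 4. For $k\ge1$, put

$$
\mathcal H_k=\{h:\ h\xi\in\mathcal G,\ \|h-h_0\|_\infty\le1/k\},\qquad T_{n,k}=\sup_{h\in\mathcal H_k}\big|\sqrt n\,\mathbb P_n\{(h-h_0)\xi\}\big|.
$$

By Assumption 4 and (6), $\limsup_n\Pr^*(\hat h_n\notin\mathcal H_k)\le\gamma$. In particular, no $\mathcal H_k$ is empty. On the event $\hat h_n\in\mathcal H_k$, we have $|\sqrt n\,\mathbb P_n\{(\hat h_n-h_0)\xi\}|\le T_{n,k}$. As $\gamma$ is arbitrary, it suffices to prove

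$$
\lim_{k\to\infty}\limsup_{n\to\infty}E^*(1\wedge T_{n,k})=0. \tag{7}
$$

For $z\in\ell^\infty(\mathcal G)$, define

$$
\phi_k(z)=1\wedge\sup_{h,h'\in\mathcal H_k}|z(h\xi)-z(h'\xi)|.
$$

These functions take values in $[0,1]$ and are $2$-Lipschitz. They decrease to a limit $\phi_\infty$, which has the same two properties.

By (3), any two bounded weights satisfy

$$
|\mathbb G_n(h\xi)-\mathbb G_n(h'\xi)|=\big|\sqrt n\,\mathbb P_n\{(h-h')\xi\}\big|\le\|h-h'\|_\infty\,\sqrt n\,\mathbb P_n|\xi|. \tag{8}
$$

For a fixed sample, (8) has two consequences. First, $\phi_k(\mathbb G_n)\le(2/k)\sqrt n\,\mathbb P_n|\xi|$, so $\phi_\infty(\mathbb G_n)=0$. Second, choosing $h'\in\mathcal H_m\subset\mathcal H_k$ and letting $m\to\infty$, so that $h'\to h_0$ uniformly, gives $1\wedge T_{n,k}\le\phi_k(\mathbb G_n)$.

Now apply (5), bounded convergence, and (5) again:

$$
\lim_k\lim_nE^*\phi_k(\mathbb G_n)=\lim_kE\phi_k(\mathbb G)=E\phi_\infty(\mathbb G)=\lim_nE^*\phi_\infty(\mathbb G_n)=0.
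$$

This proves (7). $\blacksquare$

**Proof of Theorem 1.** For any integrable $f$,

$$
|\mathbb P_n(\hat h_nf)-\mathbb P_n(h_0f)|\le\|\hat h_n-h_0\|_\infty\,\mathbb P_n|f|,
$$

so (6) and the law of large numbers give $\mathbb P_n(\hat h_nf)\overset{P}{\to}E(h_0f)$. Taking for $f$ the entries of $ZZ^\top$ and $Z\epsilon$, we obtain

$$
\hat U_n:=\mathbb P_n(\hat h_nZZ^\top)\overset{P}{\to}U_0,\qquad \mathbb P_n(\hat h_nZ\epsilon)\overset{P}{\to}0.
$$

With probability tending to one, $\hat U_n$ is positive definite, and then (2) has the unique solution

$$
\hat\beta_n^S=\beta_0+\hat U_n^{-1}\,\mathbb P_n(\hat h_nZ\epsilon). \tag{9}
$$

The last term tends to zero in probability. $\blacksquare$

**Proof of Theorem 2.** By (9) and Lemma 1, with probability tending to one,

$$
\sqrt n(\hat\beta_n^S-\beta_0)=\hat U_n^{-1}\big\{\sqrt n\,\mathbb P_n(h_0Z\epsilon)+o_P(1)\big\}.
$$

By (3) and the central limit theorem, the expression in braces converges in distribution to $N(0,U_0)$. Since $\hat U_n\overset{P}{\to}U_0$, Slutsky's theorem gives the limit $N(0,U_0^{-1})$. $\blacksquare$

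**Proof of Theorem 3.** Apply Theorems 1 and 2 with the substitution (4). $\blacksquare$

**Remark (the other reading of Assumption 4).** Suppose that, in the multi-arm model, Assumption 4 holds for $\hat h_nX\epsilon$ instead of $\hat h_nX_*\epsilon$. We show that Lemma 1, and hence Theorem 3, still holds. The argument is the conditioning step of the classical symmetrization lemma (Pollard, 1984, Section II.3).

The proof of Lemma 1 gives (7) for each coordinate $\xi$ of $X\epsilon$. For an arm $a$, keep the same sets $\mathcal H_k$ and put

$$
T^a_{n,k}=\sup_{h\in\mathcal H_k}\big|\sqrt n\,\mathbb P_n\{(h-h_0)\xi\,\mathbf 1(A=a)\}\big|.
$$

Fix $t\in(0,1)$, and take $k$ so large that $k^{-2}\max_bE(\xi^2\mid A=b)\le t^2/2$. Condition on all treatment labels and on the observations in arm $a$. If $T^a_{n,k}>2t$, fix an $h\in\mathcal H_k$ for which the contribution of arm $a$ exceeds $2t$ in absolute value. For this $h$, the contribution of the other arms has conditional mean zero and conditional variance at most $t^2/2$. By Chebyshev's inequality, $T_{n,k}>t$ with conditional probability at least $1/2$. Fubini's theorem, applied to any measurable superset of $\{T_{n,k}>t\}$, yields

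$$
{\Pr}^*(T^a_{n,k}>2t)\le2\,{\Pr}^*(T_{n,k}>t).
$$

Combining this with (7) and $\limsup_n\Pr^*(\hat h_n\notin\mathcal H_k)\le\gamma$, where $\gamma$ is arbitrary, gives

$$
\sqrt n\,\mathbb P_n\{(\hat h_n-h_0)\xi\,\mathbf 1(A=a)\}\overset{P}{\to}0.
$$

Each coordinate of $X_*\epsilon$ is a fixed linear combination of the finitely many functions $\xi\,\mathbf 1(A=a)$, so the conclusion of Lemma 1 follows. $\blacksquare$
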